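# Forward Projection for Relative $\alpha$-Entropy: One Short Proof for All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Sundaresan showed that relative $\alpha$-entropy has exactly one minimizer on a closed convex set of probability densities in $L^\alpha$, provided it is finite somewhere on the set. They used an Apollonius inequality and a Pinsker-type inequality for $\alpha<1$, and weak compactness for $\alpha>1$. Here the theorem is proved, under the same hypotheses, by one elementary argument that covers both ranges. A rescaling of the densities turns the problem into the minimization of $\frac{1}{\alpha-1}\int u^\alpha\,d\mu$ over a convex set. An inequality for two real numbers then shows that minimizing sequences are Cauchy. The same rescaling also gives the Pythagorean property and the convergence of projections on decreasing sequences of sets.

**Index Terms.** Forward projection; fractional programming; Pythagorean property; relative $\alpha$-entropy; uniform convexity.

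## I. Introduction

A standard way to update a prior $R$, on learning that the true distribution lies in a set $\mathbb E$, is to choose the member of $\mathbb E$ with the least relative entropy with respect to $R$. Csiszár [1, Th. 2.1] showed that this rule is well defined when $\mathbb E$ is convex, closed in total variation, and at finite relative entropy from $R$. His proof imitates projection in Hilbert space: a parallelogram identity forces a minimizing sequence to be Cauchy.

Relative $\alpha$-entropy $\mathscr I_\alpha$ takes the place of relative entropy as the cost of mismatch in guessing, and in compression with exponential cost (Sundaresan [2]). For a uniform prior, minimizing it amounts to maximizing Rényi or Tsallis entropy. The minimizer is called the forward $\mathscr I_\alpha$-projection. Its existence and uniqueness were established for finite alphabets in [2], and for general measure spaces by Kumar and Sundaresan [3, Th. 8].

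Since $\mathscr I_\alpha(\cdot,R)$ need not be convex, Csiszár's argument does not carry over directly, and [3] gives two proofs. For $\alpha<1$, an Apollonius inequality and a Pinsker-type inequality give convergence of the escort densities $p^\alpha/\int p^\alpha d\mu$. This convergence is transferred back to $L^\alpha$, and a lower semicontinuity theorem completes the argument. For $\alpha>1$, the Apollonius inequality points the wrong way. The proof instead uses reflexivity, the Banach–Alaoglu theorem, and the weak closedness of closed convex sets. Kumar and Sason [4, Th. 1] keep this two-part structure in their projection theorem for Rényi divergence, which Karthik and Sundaresan [5] showed to be equivalent to that of [3] through escort measures.

Our purpose is to give a single, simpler proof. It has the following features.

- We divide each density $p$ by the cross term $\int p\,(r/\|r\|)^{\alpha-1}d\mu$, where [3] divides by $\|p\|$. The cross term is linear in $p$, so the constraint set stays convex. The objective becomes strictly convex on both sides of $\alpha=1$.
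- From integration theory we need only Hölder's inequality, Fatou's lemma, and the completeness of $L^\alpha$. No result of [3] is used.
- Uniqueness comes from the same estimate as existence. That estimate also answers the question on nested sets in [3, Sec. VII, item 6].

The two devices we use are classical. Normalizing the linear term of a ratio is the Charnes–Cooper transformation of fractional programming [6], [7]. Deriving uniform convexity of $L^p$ (Clarkson [8]) from strict convexity of a scalar function, without computing constants, is the method of McShane [9]; see also Hanche-Olsen [10]. Our return from a rescaled limit to a probability density follows the corresponding step of [3]. Hino [11, Th. 1] recently used strict convexity of the power integral to show that a maximizer of Rényi-type entropies is unique when it exists. What is added here is the observation that these devices together give the whole projection theorem.

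Section II introduces the rescaling, and Section III proves the theorem. Section IV, which that proof does not need, treats the Pythagorean property. Section V has some closing comments, and the Appendix deals with nested sets.

## II. The Relative $\alpha$-Entropy and Its Rescaling

Throughout, $\alpha\in(0,\infty)\setminus\{1\}$, logarithms are natural, and $\mu$ is a $\sigma$-finite measure on $(\mathbb X,\mathcal X)$. Write $\|h\|=(\int|h|^\alpha d\mu)^{1/\alpha}$. For every $\alpha>0$, $L^\alpha(\mu)$ is a complete topological vector space in which $h_n\to h$ means $\|h_n-h\|\to0$. Such convergence implies $\|h_n\|\to\|h\|$, and also a.e. convergence along a subsequence.

As in [3], all probability measures $P,Q,R,\dots$ are assumed to have $\mu$-densities $p,q,r,\dots$ in $L^\alpha(\mu)$. For a set $\mathbb E$ of such measures, $\mathcal E$ denotes the set of their densities. Given $R$, put

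$$
\ell(h):=\int h\left(\frac{r}{\|r\|}\right)^{\alpha-1}d\mu ,
$$

with the conventions $0\cdot\infty=0$ and, for $\alpha<1$, $0^{\alpha-1}=\infty$.

**Definition 1** (Relative $\alpha$-entropy [3, eq. (5)]).

$$
\mathscr I_\alpha(P,R):=\frac{\alpha}{1-\alpha}\log\frac{\ell(p)}{\|p\|}. \tag{1}
$$

The right-hand side is unchanged when $p$ or $r$ is multiplied by a positive constant. For numbers $a\ge0$ and nonnegative $u\in L^\alpha(\mu)$, set

$$
\varphi(a):=\frac{a^\alpha}{\alpha-1},\qquad F(u):=\int\varphi(u)\,d\mu .
$$

Since $\varphi''(a)=\alpha a^{\alpha-2}>0$ for $a>0$, the function $\varphi$ is strictly convex for both $\alpha<1$ and $\alpha>1$.

**Lemma 2.**

a) (*Positivity*). $\mathscr I_\alpha(P,R)\ge0$, and it is finite exactly when $0<\ell(p)<\infty$.

b) (*Rescaling*). In the finite case let $\hat p:=p/\ell(p)$. Then

$$
\mathscr I_\alpha(P,R)=\frac{\alpha}{\alpha-1}\log\|\hat p\|,\qquad F(\hat p)=\frac{e^{(\alpha-1)\mathscr I_\alpha(P,R)}}{\alpha-1}. \tag{2}
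$$

Thus $F(\hat p)$ is a continuous, strictly increasing function of $\mathscr I_\alpha(P,R)$.

c) (*Convexity*). The map $p\mapsto\hat p$ takes segments onto segments. In particular, if $\mathcal E$ is convex, then so is

$$
K:=\{\hat p:\ P\in\mathbb E,\ \mathscr I_\alpha(P,R)<\infty\}.
$$

*Proof:* a) Put $\bar r=r/\|r\|$. For $\alpha>1$, Hölder's inequality gives

$$
|\ell(h)|\le\|h\|,\qquad h\in L^\alpha(\mu). \tag{3}
$$

For $\alpha<1$ and $\ell(p)<\infty$, Hölder's inequality applied to $p^\alpha=(p\bar r^{\alpha-1})^\alpha(\bar r^\alpha)^{1-\alpha}$ gives $\|p\|\le\ell(p)$. The claims now follow from (1).

b) This is a rearrangement of (1).

c) Let $\ell(p_0),\ell(p_1)\in(0,\infty)$ and $p_\lambda=\lambda p_1+(1-\lambda)p_0$. By linearity of $\ell$,

$$
\hat p_\lambda=\theta\hat p_1+(1-\theta)\hat p_0,\qquad \theta=\frac{\lambda\ell(p_1)}{\lambda\ell(p_1)+(1-\lambda)\ell(p_0)}, \tag{4}
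$$

and $\theta$ runs through $[0,1]$ as $\lambda$ does. ∎

## III. Existence and Uniqueness of the Projection

The following scalar inequality does the work of the parallelogram identity.

**Proposition 3.** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon\in(0,\infty)$ such that, for all $a,b\ge0$,

$$
|a-b|^\alpha\le\epsilon\,(a^\alpha+b^\alpha)+C_\epsilon\Big[\varphi(a)+\varphi(b)-2\varphi\big(\tfrac{a+b}2\big)\Big]. \tag{5}
$$

*Proof:* The bracket is continuous, and by strict convexity it is positive unless $a=b$, where it vanishes. Both sides are homogeneous of degree $\alpha$, so we may assume $a^\alpha+b^\alpha=1$. Then $|a-b|^\alpha\le1$. If $|a-b|^\alpha<\epsilon$, there is nothing to prove. The remaining pairs form a compact set on which the bracket has a positive minimum. Take $C_\epsilon$ to be its reciprocal. ∎

**Definition 4.** Suppose that $\mathscr I_\alpha(\mathbb E,R):=\inf_{P\in\mathbb E}\mathscr I_\alpha(P,R)$ is finite. A *forward $\mathscr I_\alpha$-projection* of $R$ on $\mathbb E$ is a member of $\mathbb E$ that attains this infimum.

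**Theorem 5** (Kumar and Sundaresan [3, Th. 8]). Let $\alpha\in(0,\infty)\setminus\{1\}$. If $\mathcal E$ is a closed convex subset of $L^\alpha(\mu)$ and $\mathscr I_\alpha(\mathbb E,R)<\infty$, then there is exactly one forward $\mathscr I_\alpha$-projection of $R$ on $\mathbb E$.

*Remark 1:* The hypotheses are those of [3]. In particular, $\mu$ may be infinite, $r$ may vanish on a set of positive measure, and $\mathscr I_\alpha(\cdot,R)$ may be infinite on part of $\mathbb E$.

*Proof:* Let $d=\mathscr I_\alpha(\mathbb E,R)\in[0,\infty)$. Take any $P_n\in\mathbb E$ such that $\mathscr I_\alpha(P_n,R)$ is finite and tends to $d$, and put $u_n=\hat p_n$. By (2),

$$
\|u_n\|^\alpha\to A:=e^{(\alpha-1)d}\in(0,\infty),\qquad F(u_n)\to\inf_KF=\frac{A}{\alpha-1}.
$$

Integrate (5) with $a=u_m$ and $b=u_n$. Since $(u_m+u_n)/2\in K$, we get

$$
\|u_m-u_n\|^\alpha\le\epsilon\big(\|u_m\|^\alpha+\|u_n\|^\alpha\big)+C_\epsilon\Big[F(u_m)+F(u_n)-2\inf_KF\Big]. \tag{6}
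$$

The right-hand side tends to $2\epsilon A$ as $m,n\to\infty$, and $\epsilon$ is arbitrary. Hence $(u_n)$ is Cauchy in $L^\alpha(\mu)$.

*Existence:* Let $u\ge0$ be the limit, so that $\|u\|^\alpha=A>0$. Pass to a subsequence along which $u_n\to u$ a.e. By Fatou's lemma,

$$
0<\int u\,d\mu\le\liminf_n\int u_n\,d\mu=\liminf_n\frac1{\ell(p_n)} .
$$

So $\ell(p_n)$ is bounded, and along a further subsequence it tends to some $c\ge0$. Then $p_n=\ell(p_n)u_n\to cu$ in $L^\alpha(\mu)$. Since $\mathcal E$ is closed, $q:=cu$ is the density of some $Q\in\mathbb E$. In particular $c>0$, and (1) gives

$$
\mathscr I_\alpha(Q,R)=\frac{\alpha}{1-\alpha}\log\frac{\ell(u)}{\|u\|}=d+\frac{\alpha}{1-\alpha}\log\ell(u).
$$

Now $\ell(u_n)=1$ for all $n$. Therefore $\ell(u)\le1$ by Fatou's lemma if $\alpha<1$, and $\ell(u)=1$ by (3) if $\alpha>1$. Thus $\mathscr I_\alpha(Q,R)\le d$, and $Q$ is a projection.

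*Uniqueness:* If $Q_0$ and $Q_1$ are projections, let $(P_n)$ alternate between them. Since $(u_n)$ is Cauchy, $\hat q_0=\hat q_1$. The probability densities $q_0$ and $q_1$ are then proportional, and hence equal. ∎

The same argument allows the constraint set to shrink with $n$.

**Corollary 6** (Nested sets). Let $\mathbb E_1\supset\mathbb E_2\supset\cdots$ have density sets that are closed and convex in $L^\alpha(\mu)$. Put $\mathbb E=\bigcap_n\mathbb E_n$, assume $\mathscr I_\alpha(\mathbb E,R)<\infty$, and let $Q$ be the projection of $R$ on $\mathbb E$. Then $\mathscr I_\alpha(\mathbb E_n,R)\to\mathscr I_\alpha(\mathbb E,R)$. Moreover, if $P_n\in\mathbb E_n$ and

$$
\mathscr I_\alpha(P_n,R)-\mathscr I_\alpha(\mathbb E_n,R)\to0,
$$

then $p_n\to q$ in both $L^\alpha(\mu)$ and $L^1(\mu)$.

*Proof:* This is given in the Appendix. ∎

*Remark 2:* Taking $P_n$ to be the projection on $\mathbb E_n$ answers both parts of [3, Sec. VII, item 6] affirmatively, whenever the projection on $\mathbb E$ is defined. Taking $\mathbb E_n=\mathbb E$ shows that every minimizing sequence in Theorem 5 converges to the projection, in $L^\alpha(\mu)$ and in total variation.

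## IV. Pythagorean Property

After rescaling, the Pythagorean inequality is the first-order condition for a minimum of $F$. As in [2] and [3], we differentiate along a segment. Convexity of $\varphi$ now both justifies the differentiation and makes the first-order condition sufficient.

**Theorem 7** ([3, Th. 9]). Assume $\mathscr I_\alpha(Q,R)<\infty$.

(a) Suppose $\mathscr I_\alpha(P,R)<\infty$. Then $Q$ minimizes $\mathscr I_\alpha(\cdot,R)$ on the segment from $Q$ to $P$ if and only if

$$
\mathscr I_\alpha(P,R)\ge\mathscr I_\alpha(P,Q)+\mathscr I_\alpha(Q,R). \tag{7}
$$

(b) Suppose $Q=\lambda P+(1-\lambda)S$ with $0<\lambda<1$. Then $Q$ minimizes $\mathscr I_\alpha(\cdot,R)$ on the segment from $P$ to $S$ if and only if equality holds in (7), both for $P$ and with $S$ in place of $P$.

*Proof:* (a) Put $u=\hat p$ and $v=\hat q$. The quotients $[\varphi(v+\theta(u-v))-\varphi(v)]/\theta$ decrease as $\theta\downarrow0$, and the one at $\theta=1$ is integrable. By monotone convergence, the convex function $\theta\mapsto F(v+\theta(u-v))$ has, at $0$, the right derivative

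$$
D(u):=\frac{\alpha}{\alpha-1}\left(\int uv^{\alpha-1}d\mu-\int v^\alpha d\mu\right)\in[-\infty,\infty).
$$

By Lemma 2 b) and c), $Q$ is a minimizer on the segment exactly when $D(u)\ge0$. On the other hand, (1), (2) and scale invariance give

$$
\mathscr I_\alpha(P,R)-\mathscr I_\alpha(Q,R)-\mathscr I_\alpha(P,Q)=\frac{\alpha}{\alpha-1}\log\frac{\int uv^{\alpha-1}d\mu}{\int v^\alpha d\mu}, \tag{8}
$$

which has the same sign as $D(u)$.

(b) We first check that either of the two conditions makes $\mathscr I_\alpha(P,R)$ finite. If $\alpha<1$, then $\ell(p)\le\ell(q)/\lambda<\infty$. If $\alpha>1$ and $\ell(p)=0$, then $\ell(q)=(1-\lambda)\ell(s)$ while $\|q\|>(1-\lambda)\|s\|$. This gives $\mathscr I_\alpha(S,R)<\mathscr I_\alpha(Q,R)$, which each condition excludes. By symmetry, $\mathscr I_\alpha(S,R)$ is finite too.

By the proof of (a), $Q$ is a minimizer on the segment exactly when $D(\hat p)\ge0$ and $D(\hat s)\ge0$. By (4), $v=\theta\hat p+(1-\theta)\hat s$ for some $\theta\in(0,1)$, so

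$$
\theta D(\hat p)+(1-\theta)D(\hat s)=D(v)=0 .
$$

The two derivatives are therefore both nonnegative exactly when both vanish. By (8), this is the asserted pair of equalities. ∎

## V. Concluding Remarks

1) The division of the earlier proofs into two cases can be traced to the normalization. The functions $p/\|p\|$ lie on a sphere, and their midpoints fall inside it when $\alpha>1$ and outside it when $\alpha<1$. The functions $p/\ell(p)$ lie on the affine set $\{\ell=1\}$, and so do their midpoints.

2) Inequality (6) does not use closedness. For any convex $\mathbb E$ with $\mathscr I_\alpha(\mathbb E,R)<\infty$, interleaving shows that all rescaled minimizing sequences have the same nonzero limit in $L^\alpha(\mu)$. Closedness serves only to place a multiple of this limit in $\mathcal E$. This may be compared with the discussion of generalized projections in [3, Sec. VII, item 4].

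## Appendix

### Proof of Corollary 6

The numbers $d_n=\mathscr I_\alpha(\mathbb E_n,R)$ increase to some $d\le\mathscr I_\alpha(\mathbb E,R)$, and $\mathscr I_\alpha(P_n,R)\to d$. After dropping finitely many terms, we may define $u_n=\hat p_n$. Let $K_n$ be the convex set that Lemma 2 c) associates with $\mathbb E_n$.

For $m\ge n$, the midpoint of $u_m$ and $u_n$ lies in $K_n$, so (6) holds with $K_n$ in place of $K$. By (2), $F(u_n)$ and $\inf_{K_n}F$ have the same finite limit. Hence $(u_n)$ is Cauchy.

Apply the existence part of the proof of Theorem 5 to an arbitrary subsequence of $(p_n)$. It yields a further subsequence that converges in $L^\alpha(\mu)$ and a.e. The limit lies in every $\mathcal E_k$, because $\mathcal E_k$ is closed and contains $p_n$ for $n\ge k$. So the limit is the density of some $Q^*\in\mathbb E$, and the same proof gives $\mathscr I_\alpha(Q^*,R)\le d$. It follows that $d=\mathscr I_\alpha(\mathbb E,R)$ and, by uniqueness, that $Q^*=Q$.

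Along this further subsequence, dominated convergence also gives Scheffé's conclusion

$$
\int|p_n-q|\,d\mu=2\int(q-p_n)_+\,d\mu\to0 .
$$

The first subsequence was arbitrary, so the whole sequence converges to $q$ in both $L^\alpha(\mu)$ and $L^1(\mu)$. ∎
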